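# Limits of closed-form species discovery in multiple areas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Vector of Finite Dirichlet Processes, predictions about distinct and shared species depend on coefficients $V$ given by infinite series. For a single area, Gnedin found a prior on the number of species that has infinite support and sums these series. Colombi, Argiento, Camerlenghi and Paci asked whether such a prior exists for two areas. We prove that it does not. For $d\ge2$ areas, any prior with infinite support and any Dirichlet parameters, the coefficients have no closed form in the sample sizes. Here a closed form has fixed length, may be an implicit algebraic equation, and may contain gamma functions, polygamma functions and arbitrary functions of a single sample size. Moreover, the first $d-1$ posterior moments of the number of species are algebraically independent over these ingredients. Exact sequential prediction by rational updates must therefore store at least $d-1$ real numbers, and we construct a model and a scheme that store exactly $d-1$. We also determine, for all Dirichlet parameters, the least order of a polynomial-coefficient recurrence for $V$ among priors with infinite support.

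## 1 Introduction

An ecologist planning a survey needs to know how likely further sampling is to reveal a new species, or to show that a known species lives in more than one area. Bayesian nonparametric models express these probabilities through the law of a random partition. The calculations are repeated over many candidate designs, so priors with explicit predictive rules are especially valuable. This work studies how explicit such rules can be when several areas share an unknown, finite number of species.

### 1.1 Closed forms for a single area

Predictions under Gibbs-type priors (Gnedin and Pitman, 2006; Lijoi et al., 2007) are governed by coefficients $V_n^r$, indexed by the sample size and the number of observed species. For finitely many species with symmetric Dirichlet weights, $V_n^r$ is a series over the possible values of the total number of species $M$ (Miller and Harrison, 2018; Argiento and De Iorio, 2022).

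Gnedin (2010) showed that this series can be summed without bounding $M$. The simplest priors in his family are
$$q_M(m)=\frac{\theta(1-\theta)_{m-1}}{m!},\qquad m\ge1,\quad 0<\theta<1.\tag{1}$$
With Dirichlet parameter one, they give the discovery probability $r(r-\theta)/\{n(n+\theta)\}$.

### 1.2 Closed forms for multiple areas

Prediction under dependent priors has often required simulation; see Camerlenghi et al. (2017), and Franzolini et al. (2025) for a general framework. Colombi et al. (2023) introduced the Vector of Finite Dirichlet Processes (Vec-FDP). For two areas, Colombi et al. (2025) derived its exact laws of distinct and shared species, both in sample and out of sample. Stolf et al. (2026) study shared species in the different setting of feature allocations.

The formulas of Colombi et al. (2025) contain series $V^r_{n_1,n_2}$, and their Discussion poses two questions about them. The first is whether some $q_M$ gives an explicit solution, as in Gnedin's model. The second is whether other solutions of the recurrences for $V$ yield tractable dependent Gibbs-type priors. We know of no earlier answer to either. Symbolic summation can decide whether a given hypergeometric sum has a hypergeometric closed form (Petkovšek et al., 1996), but here the summand contains an arbitrary unknown sequence $q_M$.

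### 1.3 Summary of the contribution

Our lower bounds assume nothing about $q_M$ beyond infinite support. This assumption cannot be dropped, since otherwise $V$ is a sum of a fixed number of gamma products.

Theorem 3.1 answers the first question in the negative, for the closed forms defined in Section 2.2. It covers the $V$ coefficients and the discovery probabilities, and it shows that at least $d-1$ posterior moments are algebraically independent. Proposition 1 answers the second question for positive Dirichlet parameters: every consistent model is a mixture of a Vec-FDP and the partition into singletons.

We then identify the best that can be achieved. Theorem 4.1 gives the exact minimum order of a recurrence for $V$. The minimum is finite precisely when all Dirichlet parameters are rational. It is then attained by prior (1), and the shifted Poisson prior of Colombi et al. (2025) exceeds it by exactly one. Theorem 4.2 bounds the memory needed for exact prediction by rational updates. Its upper and lower bounds agree when the parameters are integers and one of them equals one.

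Section 2 fixes the model and the definitions. Section 3 presents the impossibility results, and Section 4 the optimal recurrences and prediction schemes. Section 5 discusses their scope. All proofs are in the Supplementary materials that follow.

## 2 Vector of Finite Dirichlet Processes

Let $M\sim q_M$ be a positive integer and let $\gamma_1,\dots,\gamma_d>0$. Given $M$, the $d$ areas contain the same $M$ species, with independent vectors of proportions distributed as $\operatorname{Dir}_M(\gamma_j,\dots,\gamma_j)$. The sample $\mathbf X$ has sizes $\mathbf n=(n_1,\dots,n_d)$ and total size $n$, and contains $r\ge1$ distinct species overall. We write $(x)_k$ and $(x)_{k\downarrow}$ for rising and falling factorials, and $\mathbf e_j$ for the $j$th unit vector.

### 2.1 pEPPF and discovery probabilities

If species $l$ is observed $n_{j,l}$ times in area $j$, the partially exchangeable partition probability function (pEPPF) is
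$$V^r_{\mathbf n}\prod_{j=1}^d\prod_{l=1}^r(\gamma_j)_{n_{j,l}},\qquad V^r_{\mathbf n}=\sum_{m\ge r}\frac{q_M(m)\,(m)_{r\downarrow}}{\prod_j(\gamma_jm)_{n_j}}.\tag{2}$$
For a polynomial $f$ of degree at most $n-r$, let $L^r_{\mathbf n}(f)$ be the same series with its $m$th term multiplied by $f(m)$. Then
$$V^{r+k}_{\mathbf n}=L^r_{\mathbf n}\big((m-r)_{k\downarrow}\big),\qquad \mu_k:=E(M^k\mid\mathbf X)=\frac{L^r_{\mathbf n}(m^k)}{L^r_{\mathbf n}(1)},$$
and
$$L^r_{\mathbf n}(f)=L^r_{\mathbf n+\mathbf e_j}\big((\gamma_jm+n_j)f\big),\qquad L^{r+1}_{\mathbf n}(f)=L^r_{\mathbf n}\big((m-r)f\big).\tag{3}$$
The next observation from area $j$ belongs to a species unseen in all areas with probability
$$D_j=\frac{\gamma_jV^{r+1}_{\mathbf n+\mathbf e_j}}{V^r_{\mathbf n}}=1-\frac{(\gamma_jr+n_j)V^r_{\mathbf n+\mathbf e_j}}{V^r_{\mathbf n}}=1-\frac{\gamma_jr+n_j}{\gamma_j\,\mu_1(\mathbf n+\mathbf e_j)+n_j}.\tag{4}$$

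For $d=2$, let $r_j^*$ count the species seen only in area $j$. We denote by $D_{\rm sh}$ the probability that one more observation from each area produces at least one new shared species. It depends on the data through $(\mathbf n,r,r_1^*,r_2^*)$.

### 2.2 Closed forms

An *array* is a complex function of $\mathbf n$, defined when all the $n_j$ are large. It is *explicit* if it is a finite sum of finite products of finite-valued factors of two kinds:

- (a) an arbitrary function of one sample size $n_j$;
- (b) $\Gamma(\ell)$, $1/\Gamma(\ell)$ or a polygamma function $\psi^{(k)}(\ell)$, $k\ge0$, where $\ell=\alpha_1n_1+\dots+\alpha_dn_d+\delta$ with $\alpha_j\in\mathbb Q$ and $\delta\in\mathbb C$.

In particular, polynomials in $\mathbf n$ are explicit. Factors of kind (a) need no regularity, so every quantity from a single-area model is allowed as an ingredient.

**Definition.** Arrays $Y_1,\dots,Y_N$ are *dependent* if, when all the $n_j$ are large, they satisfy a polynomial equation
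$$\sum_{\mathbf i}C_{\mathbf i}(\mathbf n)\,Y_1^{i_1}\cdots Y_N^{i_N}=0\tag{5}$$
whose coefficients are explicit and vanish simultaneously only within the zero set of some nonzero polynomial in $\mathbf n$. Otherwise they are *independent*. A single array *has a closed form* if it is dependent.

Thus quotients of explicit arrays have closed forms, as do roots of monic polynomials with explicit coefficients. We apply the definition with $r$ fixed, so the formula and its length may depend on $r$ in any way.

## 3 Nonexistence of closed forms

### 3.1 Algebraic independence

Let $p_j$ be the numerator of $\gamma_j$ in lowest terms, with $p_j=\infty$ if $\gamma_j$ is irrational. Let $p$ be the sum of the $d-1$ largest of $p_1,\dots,p_d$. Always $p\ge d-1$.

**Theorem 3.1.** *Let $d\ge2$, let $q_M$ have infinite support, and fix $r\ge1$. For every positive integer $N\le p$:*

*(i) the arrays $V^r_{\mathbf n},\dots,V^{r+N-1}_{\mathbf n}$ are independent;*

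*(ii) the posterior moments $\mu_1,\dots,\mu_N$ are independent.*

*Moreover, none of $V^r_{\mathbf n}$, $E(M\mid\mathbf X)$ and $D_j$ has a closed form. For $d=2$ and any fixed $r_1^*,r_2^*$, neither does $D_{\rm sh}$.*

The proof is in Sections S1.1–S1.4. As one sample size grows, $V$ has an expansion whose coefficients are functions of the other sizes. When the parameters are rational, each new support point of $q_M$ introduces new poles in these coefficients. An algebraic equation can produce such poles only at roots of its linearisation, and counting those roots gives the bound.

The restriction to formulas of fixed length matters. For $q_M(m)=1/\{m(m+1)\}$, the summand in (2) is rational in $m$, and partial fractions express $V^r_{\mathbf n}$ through at most $n+2$ polygamma values. Theorem 3.1 shows that no prior with infinite support collapses such expressions to a fixed number of explicit terms.

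### 3.2 Dependent Gibbs-type priors

One may instead start from arbitrary coefficients in the product form (2). They define a consistent pEPPF exactly when they are nonnegative and, for all $j$ and $1\le r\le n$,
$$\gamma_jV^1_{\mathbf e_j}=1,\qquad V^r_{\mathbf n}=(\gamma_jr+n_j)V^r_{\mathbf n+\mathbf e_j}+\gamma_jV^{r+1}_{\mathbf n+\mathbf e_j}.\tag{6}$$
These one-step relations imply the two-step recurrence of Colombi et al. (2025). The next result extends the negative-parameter case of the representation theorem of Gnedin and Pitman (2006).

**Proposition 1.** *Let $\gamma_1,\dots,\gamma_d>0$. For every nonnegative solution of (6), there is a probability distribution $q$ on $\{1,2,\dots\}\cup\{\infty\}$ such that*
$$V^r_{\mathbf n}=\sum_{r\le m<\infty}\frac{q(m)\,(m)_{r\downarrow}}{\prod_j(\gamma_jm)_{n_j}}+q(\infty)\,\mathbb I(r=n)\prod_j\gamma_j^{-n_j}.$$

The proof is in Section S1.5. The last term is absent for fixed $r$ and large $\mathbf n$, so Theorem 3.1 applies. For $d\ge2$, a solution of (6) therefore has a closed form if and only if $q$ charges finitely many integers.

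## 4 Optimal recurrences and sequential prediction

When all the $\gamma_j$ are rational, let $b$ be their least common denominator and set
$$A=b\,(1+\gamma_1+\dots+\gamma_d).$$

### 4.1 The least order of a recurrence

Define the *order* of the model as the least $N$ for which there are polynomials $C_0,\dots,C_N$, not all zero, such that
$$\sum_{k=0}^NC_k(\mathbf n,r)\,V^{r+k}_{\mathbf n}=0\qquad\text{whenever } r\ge1,\ n\ge r+N.\tag{7}$$
The order is infinite if there is no such $N$. Gnedin's single-area model has order one.

**Theorem 4.1.** *Let $d\ge1$ and let $q_M$ have infinite support.*

*(i) If some $\gamma_j$ is irrational, the order is infinite.*

*(ii) If all the $\gamma_j$ are rational, the order is at least $A-1$. It equals $A-1$ under prior (1), and equals $A$ under the shifted Poisson prior $q_M(m)=e^{-\Lambda}\Lambda^{m-1}/(m-1)!$, $\Lambda>0$.*

The proof is in Section S2.1. We have $A-1\ge d$, with equality only when every $\gamma_j$ is one. Order one is therefore possible only for one area with $\gamma_1=1$, which is Gnedin's setting. By contrast, for $(\gamma_1,\gamma_2)=(0.1,0.5)$, values used in the simulations of Colombi et al. (2025), the least possible order is $15$.

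### 4.2 The memory needed for exact prediction

Even without a closed form, predictions may be updated as data arrive. A *rational scheme with $s$ registers* starts from a given sample and a vector $Z\in\mathbb R^s$. After each observation, it replaces $Z$ by a rational function of $(\mathbf n,r,Z)$. This function may depend on the area sampled and on whether the species is globally new. The scheme must return $D_1,\dots,D_d$ as rational functions of $(\mathbf n,r,Z)$, without division by zero, for every continuation of the sample.

**Theorem 4.2.** *Let $d\ge2$.*

*(i) If $q_M$ has infinite support, every rational scheme has at least $p\ge d-1$ registers. In particular, none exists if some $\gamma_j$ is irrational.*

*(ii) Under prior (1) with rational $\gamma_j$, there is a scheme with $A-2$ registers. It can start from any sample with $n\ge r+A-2$ and $n_j\ge b\gamma_j$ for all $j$.*

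*If the $\gamma_j$ are integers and one of them equals one, then $p=A-2$. If all equal one, both bounds are $d-1$.*

The proof is in Section S2.2.

### 4.3 A two-area version of Gnedin's rule

Take $d=2$, $\gamma_1=\gamma_2=1$ and prior (1), with $n_1,n_2\ge1$ and $r<n$. The single register is $\xi=E(M-r\mid\mathbf X)$, the expected number of unseen species. The construction in Section S2.2 gives
$$D_j=\frac{(n_j+r)(n-r-1+\theta)\,\xi-r^2(r-\theta)}{n_j^2(n_j+\theta)}.\tag{8}$$
After an observation from area $j$, the register becomes
$$\xi'=\begin{cases}(n_j+r)D_j/(1-D_j)&\text{if the species was already seen in some area},\\ \xi/D_j-(n_j+r+1)&\text{if it is new},\end{cases}\tag{9}$$
where all quantities on the right refer to the sample before that observation. Once the initial value of $\xi$ is known, no further series has to be summed. By Theorem 4.2, no prior with infinite support can dispense with this one number.

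## 5 Discussion

The series in the Vec-FDP formulas cannot be replaced by closed forms through a better choice of unbounded prior, or through another solution of the consistency equations. What can be achieved is a short recurrence, and Gnedin's prior is optimal for this purpose in any number of areas.

Our results concern exact identities in which the sample sizes vary separately. They do not exclude accurate approximations, or formulas valid only along one design such as $n_1=n_2$. We have not studied the numerical stability of (8)–(9). Finally, the minimum order is determined for all parameters, whereas for general rational parameters we locate the minimum number of registers only between $p$ and $A-2$.

# Supplementary materials

## S1 Details and proofs of the results in Section 3

### S1.1 Technical preliminaries

Fix $r$ and put $\mathbf u=(n_1,\dots,n_{d-1})$, $t=1/n_d$ and $\mathcal M=\{m\ge r:q_M(m)>0\}$. Define
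$$c(m)=q_M(m)\,m!\prod_{j=1}^d\Gamma(\gamma_jm),\qquad h_m(\mathbf u)=\frac{c(m)}{(m-r)!\prod_{j<d}\Gamma(\gamma_jm+n_j)}.$$
Then
$$U_k:=\Gamma(n_d)L^r_{\mathbf n}(m^k)=\sum_{m\in\mathcal M}m^kh_m(\mathbf u)\frac{\Gamma(n_d)}{\Gamma(\gamma_dm+n_d)}.$$

For $m\ge m'$, the ratio $\Gamma(\gamma_dm'+n_d)/\Gamma(\gamma_dm+n_d)$ is nonincreasing in $n_d$, and the series converges at $n_d=r+k$. Hence, for fixed $\mathbf u$, the terms with $m\ge m'$ sum to $O(t^{\gamma_dm'})$. Stirling's series now gives the asymptotic expansion
$$\widehat U_k=\sum_{m\in\mathcal M}m^kh_m\,\phi_m(t),\qquad \phi_m\in t^{\gamma_dm}\big(1+t\,\mathbb R[[t]]\big),\tag{S1}$$
where $\phi_m$ does not depend on $\mathbf u$.

For a field $F$, let $F\langle t\rangle$ be the field of formal series with real exponents and finitely many terms below each exponent. Call an array $Y$ *regular* if, for each large $\mathbf u$, it has an asymptotic expansion $\widehat Y\in\mathbb C\langle t\rangle$, with exponents in one set that is independent of $\mathbf u$ and finite below each bound. The $U_k$ are regular. So are the $\mu_k=U_k/U_0$, because the leading coefficient of $\widehat U_0$ never vanishes.

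The coefficients of these expansions are functions of $\mathbf u$, and we need to place them in a field. For a positive integer $\tau$, let $\Omega=\{\tau,2\tau,\dots\}^{d-1}$. Given an ultrafilter $\mathcal U$ on $\Omega$, let $\mathbb K$ be the field of complex functions on $\Omega$, identified when they agree on a set in $\mathcal U$. Write $z_j\in\mathbb K$ for the class of $n_j$, $j<d$.

**Lemma S1.** *For every $\tau$, the ultrafilter can be chosen so that:*

*(a) $z_1,\dots,z_{d-1}$ are algebraically independent over $\mathbb C$;*

*(b) if some $\gamma_j$ with $j<d$ is irrational, the $h_m$, $m\in\mathcal M$, are algebraically independent over $\mathbb C$.*

*Proof.* Consider nonzero polynomials in $\mathbf u$ and, in the irrational case, also in the $h_m(\mathbf u)$. It suffices to show that none vanishes on all of $\Omega$. Taking products then shows that their nonvanishing sets have the finite intersection property, so they lie in an ultrafilter.

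Only the irrational case needs an argument. We use the independence of dissimilar hypergeometric terms (Petkovšek et al., 1996). Suppose that $\gamma_1$ is irrational and that such a polynomial vanishes. Fix $n_2,\dots,n_{d-1}$ so that it remains a nonzero polynomial. We obtain
$$\sum_i\rho_i(n_1)H_i(n_1)=0$$
for all large multiples $n_1$ of $\tau$, where the $\rho_i$ are nonzero rational functions and the $H_i$ are distinct monomials in the $1/\Gamma(\gamma_1m+n_1)$.

Choose such a relation with the fewest terms, necessarily at least two. Its shift by $\tau$ is a relation among the same monomials, so by minimality the two are proportional. Write $H_1/H_2=\prod_m\Gamma(\gamma_1m+n_1)^{\epsilon_m}$ and $\rho=\rho_2/\rho_1$. Then
$$\prod_m\{(\gamma_1m+x)_\tau\}^{\epsilon_m}=\rho(x+\tau)/\rho(x).$$
In the set $-\gamma_1m+\tau\mathbb Z$, the number of zeros minus the number of poles is $\epsilon_m$ on the left and zero on the right. Hence $H_1=H_2$, a contradiction. ∎

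We always use such an ultrafilter. By (a), every nonzero linear form in $\mathbf u$ that is integer-valued on $\Omega$ tends to $+\infty$ or $-\infty$ along $\mathcal U$. The expansion of a regular array defines an element of $\mathbb K\langle t\rangle$.

Call a polynomial over $\mathbb K\langle t\rangle$ *tame* if all coefficients of all the series appearing in it belong to one finitely generated $\mathbb C$-subalgebra of $\mathbb K$.

### S1.2 From closed forms to formal equations

**Lemma S2.** *If regular arrays $Y_1,\dots,Y_N$ are dependent then, for a suitable $\tau$, their expansions satisfy a nonzero tame polynomial.*

*Proof.* Let $\tau$ be a common denominator of all the slopes $\alpha_j$ occurring in (5).

*Step 1: separating the variables.* A factor of kind (b) with $\alpha_d=0$ is a function of $\mathbf u$. Otherwise write $\ell=y+\sigma$, where $y=\alpha_dn_d+\delta$ and $\sigma=\sum_{j<d}\alpha_jn_j$ is an integer on $\Omega$. For large $n_d$,
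$$\Gamma(y+\sigma)^{\pm1}=\Gamma(y)^{\pm1}\Big(\frac{\alpha_d}{t}\Big)^{\pm\sigma}\prod_{i=0}^{\sigma-1}\Big(1+\frac{(\delta+i)t}{\alpha_d}\Big)^{\pm1},$$
$$\psi^{(k)}(y+\sigma)=\psi^{(k)}(y)+(-1)^kk!\sum_{i=0}^{\sigma-1}(y+i)^{-k-1}.$$
For $\sigma<0$, the product means the reciprocal of $\prod_{i=\sigma}^{-1}$ and the sum means $-\sum_{i=\sigma}^{-1}$.

The finite product and the finite sum are rational in $t$. Their Taylor coefficients are polynomials in $\sigma$, because power sums are; for the product, expand its logarithm first. Thus, for each large $\mathbf u\in\Omega$ and all sufficiently large $n_d$, Equation (5) takes the form
$$\sum_{l=1}^sg_l(n_d)\,T_l(\mathbf u,t)\,Y^{\mathbf i_l}=0,\qquad T_l=t^{\boldsymbol\omega_l\cdot\mathbf u}f_l(\mathbf u)\,G_l(\mathbf u,t).\tag{S2}$$
Here $f_l$ and $g_l$ are arbitrary functions, $\boldsymbol\omega_l\cdot\mathbf u$ is an integer, and $G_l$ is rational in $t$ with Taylor coefficients polynomial in $\mathbf u$.

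Let $\mathcal R=\mathbb C[\mathbf z,f_1,\dots,f_s]\subset\mathbb K$. By Hilbert's basis theorem, the ideal of relations among these generators is finitely generated. Hence there is a set $I\in\mathcal U$ on which all these relations hold pointwise. Shrink $I$ so that, for each $\mathbf u\in I$ and all large $n_d$, Equation (S2) holds and the $C_{\mathbf i}$ in (5) are not all zero.

*Step 2: replacing the $g_l$ by series.* Regard $T_l$ as a vector in $\mathbb C(t)^I$. Among the terms with a given monomial $Y^{\mathbf i}$, keep a basis of the $T_l$ over $\mathbb C(t)$, and absorb the other terms by changing the $g_l$. Continue to write $s$ for the number of terms. By the choice of $I$, the vector $(g_l(n_d))_l$ is nonzero for all large $n_d$.

Consider the matrix $(T_lY^{\mathbf i_l})$ with rows indexed by $\mathbf u\in I$. Each of its $s\times s$ minors vanishes for all large $n_d$, so the expansion of that minor is zero. Consequently there are $\widehat g_l\in\mathbb C\langle t\rangle$, not all zero, with
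$$\sum_l\widehat g_l\,T_l\,\widehat Y^{\mathbf i_l}=0\qquad\text{for every }\mathbf u\in I.\tag{S3}$$

*Step 3: removing the powers $t^{\boldsymbol\omega_l\cdot\mathbf u}$.* Among the $\boldsymbol\omega_l$ with $\widehat g_l\ne0$, choose $\boldsymbol\omega$ so that $(\boldsymbol\omega_l-\boldsymbol\omega)\cdot\mathbf u\to+\infty$ along $\mathcal U$ for all the others. Set
$$\Phi(Y)=\sum_{l:\,\boldsymbol\omega_l=\boldsymbol\omega}\widehat g_l\,f_l\,G_l\,Y^{\mathbf i_l}.$$
After dividing (S3) by $t^{\boldsymbol\omega\cdot\mathbf u}$, the omitted terms have order in $t$ tending to infinity along $\mathcal U$. Hence $\Phi(\widehat Y)=0$ in $\mathbb K\langle t\rangle$.

All coefficients of $\Phi$ lie in $\mathcal R$, so $\Phi$ is tame. If they were all zero, they would vanish pointwise on $I$. This would contradict the linear independence arranged in Step 2, which persists from $\mathbb C(t)$ to its extension $\mathbb C\langle t\rangle$. ∎

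### S1.3 Roots of the linearised equation

The next argument is modelled on Eisenstein's theorem on the denominators of algebraic power series, and on its analogues for differential equations (see Mahler, 1976).

**Lemma S3.** *Let $\Phi$ be tame with $\Phi(\widehat U_0,\dots,\widehat U_N)=0$, and suppose that*
$$Q(x)=\sum_{k=0}^N\partial_k\Phi(\widehat U)\,x^k\ne0.$$
*Let $t^\nu P(x)$, with $P\in\mathbb K[x]\setminus\{0\}$, be the term of $Q$ of lowest order in $t$. Then $\deg P\ge p_1+\dots+p_{d-1}$, and in particular this sum is finite. If $\Phi$ is homogeneous, the inequality is strict.*

*Proof.* For $m\in\mathcal M$, let $U_k^{<m}$ be the sum (S1) restricted to indices below $m$. The leading term of $\widehat U_k-U_k^{<m}$ is $m^kh_mt^{\gamma_dm}$. Taylor's formula gives
$$\Phi(U^{<m})=-\sum_k\partial_k\Phi(\widehat U)\,(\widehat U_k-U_k^{<m})+O(t^{2\gamma_dm-C}),$$
with $C$ independent of $m$. For large $m$, the coefficient of $t^{\nu+\gamma_dm}$ on the right is $-P(m)h_m$. If $\mathcal R$ is a finitely generated algebra containing the coefficients of $\Phi$, it follows that
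$$P(m)\,h_m\in\mathcal R[\,h_{m'}:m'\in\mathcal M,\ m'<m\,]\qquad\text{for all large }m\in\mathcal M.\tag{S4}$$
Since $P(m)\ne0$ for large $m$, all the $h_m$ lie in one finitely generated field. By Lemma S1(b), the parameters $\gamma_1,\dots,\gamma_{d-1}$ must be rational.

Let $b'$ be a common denominator of these parameters. Enlarge $\mathcal R$ to contain $\mathbf z$, the coefficients of $P$, and the elements $\Gamma(z_j+i/b')^{\pm1}$ for $j<d$ and $0\le i<b'$. Then $h_mW_m$ is a unit of $\mathcal R$, where
$$W_m=\prod_{j<d}\ \prod_{i=1}^{\lfloor\gamma_jm\rfloor}(z_j+\gamma_jm-i).$$

We claim that
$$P\big((k-z_j)/\gamma_j\big)=0\qquad\text{for }j<d,\ 1\le k\le p_j.\tag{S5}$$
Suppose that one of these values, $\pi\in\mathcal R$, is nonzero. We use the following specialisation theorem (Atiyah and Macdonald, 1969, Proposition 5.23). If a domain $\mathcal R$ is finitely generated over its subring $\mathbb C[\mathbf z]$ and $0\ne\pi\in\mathcal R$, there is a nonzero $\Delta\in\mathbb C[\mathbf z]$ such that evaluation at any point $\boldsymbol\zeta$ with $\Delta(\boldsymbol\zeta)\ne0$ extends to a homomorphism $\chi:\mathcal R\to\mathbb C$ with $\chi(\pi)\ne0$.

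For large $m\in\mathcal M$, the linear polynomial $z_j+\gamma_jm-k$ divides $W_m$ and does not divide $\Delta$. Nor does it divide $W_{m'}$ for any $m'<m$. Indeed, that would make $\gamma_j(m-m')=k-i$ a positive integer smaller than $p_j$, whereas every integer of the form $\gamma_j(m-m')$ is a multiple of $p_j$.

We can therefore choose $\boldsymbol\zeta$ with $\zeta_j=k-\gamma_jm$ at which $\Delta$ and all the $W_{m'}$, $m'<m$, are nonzero. The homomorphism $\chi$ then extends to the ring in (S4). By (S4), $P(m)$ is a multiple of $W_m$ in that ring, so $\chi(P(m))=0$. But $\chi((k-z_j)/\gamma_j)=m$, so $\chi(P(m))=\chi(\pi)\ne0$. This contradiction proves (S5).

The roots in (S5) are distinct by Lemma S1(a), which gives the degree bound. If $\Phi$ is homogeneous, Euler's identity gives $\sum_k\partial_k\Phi(\widehat U)\widehat U_k=0$. With $m_0=\min\mathcal M$, the coefficient of $t^{\nu+\gamma_dm_0}$ in this sum is $P(m_0)h_{m_0}$. Thus the constant $m_0$ is a further root of $P$. ∎

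### S1.4 Proof of Theorem 3.1

For (i) and (ii), label the areas so that $p=p_1+\dots+p_{d-1}$.

(i) The arrays $V^r_{\mathbf n},\dots,V^{r+N-1}_{\mathbf n}$ are obtained from $U_0,\dots,U_{N-1}$ by a constant invertible matrix and division by $\Gamma(n_d)$. If the former are dependent, so are the latter. By Lemma S2, there is a nonzero tame $\Phi$ with $\Phi(\widehat U)=0$; take one of least total degree. Some partial derivative of $\Phi$ is a nonzero tame polynomial of smaller degree, so it does not vanish at $\widehat U$. Lemma S3 gives $N-1\ge p$, a contradiction.

(ii) If $\mu_1,\dots,\mu_N$ are dependent, take a nonzero tame $\varphi$ of least degree $s$ with $\varphi(\widehat\mu)=0$. Put $\Phi=Y_0^s\,\varphi(Y_1/Y_0,\dots,Y_N/Y_0)$. This polynomial is tame and homogeneous. For $k\ge1$ we have $\partial_k\Phi(\widehat U)=\widehat U_0^{\,s-1}\partial_k\varphi(\widehat\mu)$, which is nonzero for some $k$. Lemma S3 gives $N\ge p+1$, a contradiction.

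The case $N=1$ covers $V^r_{\mathbf n}$ and $E(M\mid\mathbf X)$. By (4), $D_j$ is an invertible fractional linear function of $\mu_1(\mathbf n+\mathbf e_j)$ with coefficients polynomial in $\mathbf n$. A closed form for $D_j$ would therefore give one for $\mu_1$.

It remains to treat $D_{\rm sh}$ for $d=2$. Let $Y$ be its value at sample sizes $(n_1-1,n_2-1)$, and put $x_j=\gamma_jm+n_j-1$. A new shared species arises if either draw hits a species seen only in the other area, or if both draws hit the same unseen species. Given $M=m$, this has probability $f/g$, where
$$f=\gamma_1r_2^*x_2+\gamma_2r_1^*x_1+\gamma_1\gamma_2(m-r-r_1^*r_2^*),\qquad g=x_1x_2.$$
By (3), $Y=L^r_{\mathbf n}(f)/L^r_{\mathbf n}(g)$, which is a regular array.

Suppose that $Y$ has a closed form, and let $\varphi$ be a nonzero tame polynomial of least degree $s$ with $\varphi(\widehat Y)=0$. Obtain linear forms $F,G$ from $f,g$ by replacing $m^k$ with $Y_k$, $k=0,1,2$. Then $\Phi=G^s\varphi(F/G)$ is tame, homogeneous and vanishes at $\widehat U$. Its polynomial $Q$ in Lemma S3, written in the variable $m$, is
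$$G(\widehat U)^{s-1}\,\varphi'(\widehat Y)\,(f-\widehat Yg),$$
and the first two factors are nonzero.

The coefficient of lowest order in $t$ of $g$ is $x_1=\gamma_1m+z_1-1$. That of $f$ is $\gamma_1r_2^*$ if $r_2^*>0$, and $\gamma_2r_1^*x_1+\gamma_1\gamma_2(m-r)$ otherwise. In both cases it has degree at most one and is not proportional to $x_1$. The leading terms of $f$ and $\widehat Yg$ thus cannot cancel, so $Q\ne0$ and $\deg P\le1$. Lemma S3 requires $\deg P\ge p_1+1\ge2$, a contradiction. ∎

### S1.5 Proof of Proposition 1

By (6), the pEPPF defines a random partition of an infinite sample from each area. Let $K_N$ be the number of blocks among the first $N$ observations from every area, and let $q$ be the law of $K_\infty=\lim_NK_N$. Given $K_N$, the law of this finite partition does not depend on $V$.

Let $\mathbb P_m$ be the Vec-FDP law with $M=m<\infty$, under which $K_N\to m$ almost surely. For any event $\mathcal A$ involving finitely many observations,
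$$\mathbb P(\mathcal A,\,K_\infty=m)=\lim_N\mathbb P(K_N=m)\,\mathbb P_m(\mathcal A\mid K_N=m)=q(m)\,\mathbb P_m(\mathcal A).$$
It remains to show that all blocks are singletons when $K_\infty=\infty$.

Fix two observations $i\ne i'$, with $i$ in area $j$. Let $\pi$ be the probability that they lie in the same block, given $K_N=k$. Let $J$ count the observations of area $j$, other than $i$, in the block of $i'$. Conditionally also on the partition with $i$ removed, $i$ joins that block with probability at most $(\gamma_j+J)/(\gamma_jk+N-1)$.

By symmetry, $E(J\mid K_N=k)\le1+(N-1)\pi$. Therefore
$$\pi(\gamma_jk+N-1)\le\gamma_j+1+(N-1)\pi,\qquad\text{so}\qquad\pi\le\frac{1+\gamma_j}{\gamma_jk}.$$
The same bound holds for the joint probability that $i,i'$ share a block and $K_N\ge k$. Letting $N\to\infty$ and then $k\to\infty$ completes the proof. ∎

## S2 Details and proofs of the results in Section 4

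### S2.1 Proof of Theorem 4.1

We treat $r$ as an additional area by setting $\gamma_0=1$ and $n_0=1-r$. Write $\boldsymbol\gamma=(\gamma_0,\dots,\gamma_d)$ and
$$x_j=\gamma_jm+n_j-1,\qquad \kappa(m)=\prod_{j=0}^d\frac1{\Gamma(\gamma_jm+n_j)}.$$
Then $\kappa(m)=0$ for integers $m<r$. With $c$ as in Section S1.1, we have $L^r_{\mathbf n}(f)=\sum_{m\ge1}c(m)f(m)\kappa(m)$. A relation (7) amounts to a nonzero polynomial $Q(m;\mathbf n,r)$, of degree at most $N$ in $m$, with $L^r_{\mathbf n}(Q)=0$.

*Step 1: recurrences for the prior.* Expand $Q$ uniquely as
$$Q=\sum_{\mathbf k}Q_{\mathbf k}(m)\prod_{j=0}^d(x_j)_{k_j\downarrow}.$$
Since $(x)_{k\downarrow}/\Gamma(x+1)=1/\Gamma(x+1-k)$, for large $n_d$ we obtain
$$\sum_{\boldsymbol\beta}\frac{\eta_{\boldsymbol\beta}}{\prod_{j=0}^d\Gamma(\beta_j+n_j)}=0,\qquad \eta_{\boldsymbol\beta}=\sum_{(m,\mathbf k):\ m\boldsymbol\gamma-\mathbf k=\boldsymbol\beta}c(m)\,Q_{\mathbf k}(m).$$

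Let $n_d\to\infty$. The functions $\Gamma(n_d)/\Gamma(\beta_d+n_d)\sim n_d^{-\beta_d}$ form an asymptotic scale, and the tail of the series is controlled as in Section S1.1. So the finite subsum with any given $\beta_d$ vanishes. Repeating this for $n_{d-1},\dots,n_1$ gives, for fixed $\beta_1,\dots,\beta_d$, the finite identity
$$\sum_{\beta_0}\frac{\eta_{\boldsymbol\beta}}{\Gamma(\beta_0+1-r)}=0\qquad(r\ge1).$$
If some $\eta_{\boldsymbol\beta}$ with $\beta_0\ge1$ were nonzero, taking $r$ equal to the largest such $\beta_0$ would leave a single nonzero term. Hence $\eta_{\boldsymbol\beta}=0$ whenever $\beta_0\ge1$.

If some $\gamma_j$ is irrational, then $\boldsymbol\beta$ determines $(m,\mathbf k)$. Thus $c(m)Q_{\mathbf k}(m)=0$ for all large $m$, and infinite support forces $Q=0$. This proves (i).

In the rational case put $\mathbf a=b\boldsymbol\gamma$, whose entries sum to $A$. Two pairs $(m,\mathbf k)$ give the same $\boldsymbol\beta$ exactly when they differ by an integer multiple of $(b,\mathbf a)$. Group the indices of the nonzero $Q_{\mathbf k}$ into classes modulo $\mathbb Z\mathbf a$. A class with first element $\mathbf k$ and last element $\mathbf k+l\mathbf a$ gives, for all large $m$,
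$$\sum_{i=0}^lQ_{\mathbf k+i\mathbf a}(m+ib)\,c(m+ib)=0.\tag{S6}$$

*Step 2: a common characteristic root.* Let $w$ be the total degree of $Q$, and let $\lambda_{\mathbf k}$ be the coefficient of $m^{w-|\mathbf k|}$ in $Q_{\mathbf k}$, where $|\mathbf k|=\sum_jk_j$. Put $v(m)=c(m)/\Gamma(m)^{A/b}$. Dividing (S6) by $m^{w-|\mathbf k|}\Gamma(m)^{A/b}$ gives
$$\sum_{i=0}^l\big(\lambda_{\mathbf k+i\mathbf a}+o(1)\big)\,v(m+ib)=0.\tag{S7}$$
As in Poincaré's theory of recurrences, associate with this equation the characteristic form
$$F_{\mathbf k}(X,Y)=\sum_{i=0}^l\lambda_{\mathbf k+i\mathbf a}X^iY^{l-i}.$$

We claim that these forms have a common linear factor over $\mathbb C$. Otherwise, by the Nullstellensatz, their ideal contains all monomials of some degree $h$. Each $X^iY^{h-i}$ is then a linear combination of forms $X^eY^{h-l-e}F_{\mathbf k}$. Taking the same combination of the equations (S7), evaluated at $m+eb$, yields
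$$|v(m+ib)|\le o(1)\max_{0\le i'\le h}|v(m+i'b)|,\qquad 0\le i\le h.$$
This forces $v(m)=0$ for all large $m$, contrary to infinite support. Denote a common factor by $\lambda X-\lambda'Y$.

*Step 3: the degree bound.* The homogeneous part of $Q$ of degree $w$ is the nonzero polynomial
$$\sum_{\text{classes}}\mathbf x^{\mathbf k}\,m^{w-|\mathbf k|-lA}\,F_{\mathbf k}(\mathbf x^{\mathbf a},m^A),$$
where now $x_0=m-r$ and $x_j=\gamma_jm+n_j$ for $j\ge1$. The exponents of $m$ are nonnegative because $Q_{\mathbf k+l\mathbf a}\ne0$. This polynomial has degree at most $N$ in $m$, and it is divisible by
$$\lambda\,(m-r)^b\prod_{j=1}^d(\gamma_jm+n_j)^{a_j}-\lambda'm^A.\tag{S8}$$
If $\lambda=0$, then (S8) has degree $A$ in $m$. Otherwise its coefficient of $m^{A-1}$ is $\lambda b(n-r)\prod_j\gamma_j^{a_j}$, a nonzero polynomial. In both cases $N\ge A-1$.

*Step 4: attainment.* We use telescoping. Under both priors in the theorem, $c(m+b)=B(m)c(m)$ for a polynomial $B$:
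$$B(m)=(m-\theta)_b\prod_{j=1}^d(\gamma_jm)_{a_j}\quad\text{under (1)},\qquad B(m)=\Lambda^b\,\frac{m+b}{m}\prod_{j=1}^d(\gamma_jm)_{a_j}\quad\text{under the Poisson prior}.$$
Define
$$\Pi(m)=\prod_{j=0}^d(\gamma_jm+n_j-1)_{a_j\downarrow},\qquad Q^r_{\mathbf n}=\Pi-B.\tag{S9}$$
Since $\Pi(m)\kappa(m)=\kappa(m-b)$, for large $m'$ we have
$$\sum_{m\le m'}c(m)\,Q^r_{\mathbf n}(m)\,\kappa(m)=-\sum_{m'-b<m\le m'}B(m)\,c(m)\,\kappa(m).$$

Under (1), $q_M(m)=O(m^{-1-\theta})$, so the terms on the right are $O(m^{A-1-\theta+r-n})$. Hence $L^r_{\mathbf n}(Q^r_{\mathbf n})=0$ for $n\ge r+A-1$. The leading terms of $\Pi$ and $B$ cancel, so the order is exactly $A-1$.

Under the Poisson prior the right side also tends to zero, so the order is at most $A$. Here $\deg B=A-b$, whence $v(m+b)/v(m)\to0$. For any relation (7), Equation (S7) then forces $\lambda_{\mathbf k}=0$ at the first element of each class. We may therefore take $X$ as the common factor in Step 2. With this choice (S8) has degree $A$ in $m$, so the order is exactly $A$. ∎

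### S2.2 Proof of Theorem 4.2 and Equations (8)–(9)

(i) Suppose that a scheme has $s$ registers, and put $N=s+1$. Let $r$ be the number of species in its initial sample. For each large $\mathbf n$, choose a continuation that reaches $\mathbf n$ without new species, and let $Z_{\mathbf n}$ be the resulting state.

Consider $N$ further observations from area 1. By (4), each ratio $V^{r+k}_{\mathbf n+N\mathbf e_1}/V^r_{\mathbf n}$, $0\le k\le N$, is a product of $N$ factors. Each factor has the form $D_1/\gamma_1$ or $(1-D_1)/(\gamma_1r'+n_1')$, evaluated at an intermediate sample with counts $(\mathbf n',r')$. These ratios are therefore fixed rational functions of $(\mathbf n,Z_{\mathbf n})$, and so are $\mu_1,\dots,\mu_N$ at $\mathbf n+N\mathbf e_1$.

Any $s+1$ rational functions of $s$ variables over the field $\mathbb R(\mathbf n)$ are algebraically dependent over that field. Clearing denominators shows that $\mu_1,\dots,\mu_N$ are dependent in the sense of (5). Theorem 3.1 gives $s+1>p$.

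(ii) Store $\mu_1,\dots,\mu_{A-2}$, which are finite because $n\ge r+A-2$. Suppose that area $j$ is sampled next. Let $Q=Q^r_{\mathbf n+\mathbf e_j}$ be as in (S9), and put $m^*=-n_j/\gamma_j$.

The corresponding product $\Pi$ vanishes at $m^*$. All roots of $B$ exceed $-b$, while $m^*\le-b$. Hence $Q(m^*)=-B(m^*)\ne0$. For any polynomial $f$ of degree at most $A-1$, define
$$\tilde f(m)=\frac{f(m)-f(m^*)\,Q(m)/Q(m^*)}{\gamma_jm+n_j}.$$
This is a polynomial of degree at most $A-2$. By (3) and $L^r_{\mathbf n+\mathbf e_j}(Q)=0$,
$$\frac{L^r_{\mathbf n+\mathbf e_j}(f)}{V^r_{\mathbf n}}=E\{\tilde f(M)\mid\mathbf X\}.\tag{S10}$$

For the choices of $f$ below, the right side is an affine function of the registers, with coefficients rational in $(\mathbf n,r)$. Taking $f=\gamma_j(m-r)$ gives $D_j$. If the observed species is old, the updated $\mu_k$ is the ratio of (S10) for $f=m^k$ to (S10) for $f=1$. If it is new, use $f=(m-r)m^k$ and $f=m-r$. The denominators are positive, and the conditions on $(\mathbf n,r)$ are preserved. This proves (ii).

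Finally, let $d=2$ and $\gamma_1=\gamma_2=1$. Then $Q$ is quadratic with leading coefficient $n-r-1+\theta$, and
$$Q(-n_j)=n_j^2(n_j+\theta),\qquad Q(r)=-r^2(r-\theta).$$
For $f=m-r$ this gives
$$\tilde f(m)=\frac{(n_j+r)(n-r-1+\theta)(m-r)-r^2(r-\theta)}{n_j^2(n_j+\theta)},$$
and (8) follows from (S10). Since $\xi=V^{r+1}_{\mathbf n}/V^r_{\mathbf n}$, the first line of (9) follows from (4). The second follows from (6) with $r+1$ in place of $r$. ∎
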